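# Efficient Imitation as Replay: The Computational Price of an Unknown Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive imitation learning when the expert's reward is *unknown*. The goal is a policy whose return distribution is close in Wasserstein distance to that of an arbitrary non-Markovian expert, under every reward. Lazzati & Metelli (2025) showed that polynomially many demonstrations suffice given an optimization oracle, and asked what can be computed efficiently. We answer in terms of one quantity, the *replay error* $\mathsf R$, which measures how well an agent that is shown a demonstration can reproduce its return in a fresh episode. For every $\gamma>0$, we give a polynomial-time algorithm with error $O(H^\gamma\mathsf R)$, plus a vanishing statistical term, in every tabular environment of horizon $H$. Conversely, if one-way functions exist, every instance can be padded with idle stages so that $\mathsf R$ is unchanged and no efficient learner has error below $\mathsf R-o(1)$. We then determine the best error attainable in polynomial time for two standard classes. Up to factors $H^{\pm\gamma}$, it is $\sqrt{\tau H}$ under mixing time $\tau$, even with unknown dynamics, and $D^{1/3}H^{2/3}$ under recovery time $D$.

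## 1 Introduction

Imitation learning (IL) trains an agent from demonstrations so that nobody has to specify a reward (Abbeel & Ng, 2004). For expected returns this is computationally easy. A policy with the expert's occupancy measure has the expert's expected return under all rewards, and a linear program finds one (Syed et al., 2008).

An expert's attitude to risk, however, shows in the whole distribution of its return. Lazzati & Metelli (2025) therefore proposed *return distribution matching* (RDM). When the reward is known, they solve it efficiently with policies that remember the cumulative reward. When it is unknown, they ask for a match under all rewards at once. They prove that polynomially many demonstrations suffice for this robust problem, but their algorithm calls an oracle that searches over all history-dependent policies. They leave open whether the problem can be solved efficiently, even approximately.

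The difficulty is that, without the reward, the agent does not know what to remember. Tracking the cumulative value of every candidate reward is exponential in their number. We show that efficient imitation is governed by a different strategy: pick one demonstration and re-enact it as closely as the environment allows.

**Contributions.**

- We define the replay error $\mathsf R$ of an environment and an expert (Section 3).
- We give an algorithm, RS-RP, whose error is within a factor $O(H^\gamma)$ of $\mathsf R$ in polynomial time, and within $O(\log^{3/2}H)$ in quasi-polynomial time. It assumes nothing about the expert or the known dynamics. A variant handles unknown dynamics (Section 4).
- We prove that $\mathsf R$ is a computational lower bound for every instance, once idle stages are added (Section 5).
- We obtain matching exponents for mixing and recoverable environments (Section 6).

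Proofs are in Appendices B–E. Appendix A discusses related work and the sources of our techniques.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal W$ for the 1-Wasserstein distance. The letter $C$ denotes universal constants.

**Markov decision processes (MDPs).** Let $\mathcal M=(\mathcal S,\mathcal A,H,s_0,p)$ be an MDP without reward. It has $S$ states, $A\ge2$ actions, horizon $H\ge2$ and rational transitions $p_h(s'|s,a)$. Put $\mathcal E=[H]\times\mathcal S\times\mathcal A$.

A trajectory $\omega$ has an incidence vector $x(\omega)\in\{0,1\}^{\mathcal E}$. Its return under a reward $r\in[0,1]^{\mathcal E}$ is $\langle r,x(\omega)\rangle$. For a set $J$ of stages, $v_J$ is the vector $v$ with all other stages set to zero.

Policies may use memory and private randomness. By Kuhn's theorem, these induce the same trajectory laws as history-dependent policies. A policy $\pi$ has trajectory law $\mathbb P^\pi$, occupancy measure $d^\pi=\mathbb E^\pi x$ and return distributions $\eta^\pi_r$.

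**Robust RDM.** We observe $N$ independent trajectories $\omega_1,\dots,\omega_N$ of an arbitrary expert $\pi^E$, with empirical law $\widehat P$. We seek a policy with small
$$\mathrm{Err}(\pi):=\max_{r\in[0,1]^{\mathcal E}}\mathcal W\big(\eta^\pi_r,\eta^{\pi^E}_r\big).$$
This bounds the gap in expected return for every reward, and $\mathrm{Err}/\alpha$ bounds the gap in CVaR at level $\alpha$. The trivial bound is $\mathrm{Err}\le H$.

**Efficient learners.** An *efficient learner* receives $\mathcal M$ and polynomially many demonstrations. In polynomial time, it outputs a randomized circuit that plays a policy. Polynomials are in the description size of $\mathcal M$.

## 3 The Replay Error

For a random vector $v\in\mathbb R^{\mathcal E}$, define
$$\|v\|_\star:=\max_{r\in[0,1]^{\mathcal E}}\mathbb E|\langle r,v\rangle|.$$
A *replay rule* $\kappa$ assigns a policy $\kappa(\omega)$ to each trajectory $\omega$. Given a law $P$ on trajectories, draw $\omega\sim P$ and then $\tilde\omega\sim\mathbb P^{\kappa(\omega)}$. Let $x$ and $\tilde x$ be their incidence vectors. The *cost* of $\kappa$ under $P$ is $\|\tilde x-x\|_\star$, and
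$$\mathsf R(\mathcal M,P):=\min_\kappa\|\tilde x-x\|_\star,\qquad \mathsf R:=\mathsf R\big(\mathcal M,\mathbb P^{\pi^E}\big).$$
The replaying agent sees the entire demonstration in advance. It does not see the reward, and its transitions are drawn afresh.

Good replay differs from both cloning and copying.

- With a single state, let the expert toss a coin and repeat one action throughout. Then $\mathsf R=0$, while every Markovian policy has error at least $(H-\sqrt H)/2$.
- If the states are independent fair bits and the expert plays $a_h=s_h$, then $\mathsf R=O(\sqrt H)$. Copying the actions of a demonstration has error $\Omega(H)$.

Replaying the dataset suffices for RDM. For $\delta\in(0,1)$, put
$$\varepsilon_N:=H\sqrt{\frac{SA+\ln(N/\delta)}{N}}.$$

**Lemma 1.** *Fix a replay rule $\kappa$. With probability at least $1-\delta$:*

*(i) the cost of $\kappa$ under $\widehat P$ exceeds its cost under $\mathbb P^{\pi^E}$ by at most $C\varepsilon_N$;*

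*(ii) every policy $\pi$ that draws $i\in[N]$ uniformly and then plays a policy depending on $i$ satisfies $\mathrm{Err}(\pi)\le\|\tilde x-x(\omega_i)\|_\star+C\varepsilon_N$.*

It remains to compute a good rule. This is still a minimization over history-dependent policies of a maximum over exponentially many rewards.

## 4 Efficient Replay

### 4.1 Checkpoint Policies

Fix an integer $1\le k\le\lceil\log_2H\rceil$ and let $b=\lceil H^{1/k}\rceil$. For $j=0,\dots,k$, let $\mathcal I_j$ partition $[H]$ into consecutive intervals of length $b^j$, the last possibly shorter. Thus $\mathcal I_0$ consists of singletons and $\mathcal I_k=\{[H]\}$. Let $\mathcal I$ be the disjoint union of these levels. Write $t(J)$ for the first stage of $J$, and $h^{(j)}$ for the first stage of the level-$j$ interval containing $h$.

A *weighted policy* first draws $i\in[N]$ uniformly. At stage $h$ it chooses an action $a_h$ and a weight
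$$w_h\in\big\{2^l/N:\ l=0,\dots,\lceil\log_2(2H^2N)\rceil\big\},$$
subject to $w_1\le\dots\le w_H$. The weight does not affect the environment. It serves to record the scale of the replay error incurred so far. Put
$$z_h=(s_h,a_h,w_h),\qquad u_h=\big(i,z_{h^{(0)}},\dots,z_{h^{(k)}}\big),\qquad u_0=i.$$
Because the partitions are nested, this memory has two properties:

- **(M1)** $u_h$ is a function of $(u_{h-1},z_h)$.
- **(M2)** If $h\in J\in\mathcal I$, then $u_{t(J)}$ is a function of $u_h$.

A *checkpoint policy* is a weighted policy that draws $(a_h,w_h)$ from a law depending only on $(h,u_{h-1},s_h)$. By (M1), these are the Markovian policies of an MDP with states $(u_{h-1},s_h)$.

Let $\mathcal K$ be the polytope of occupancy measures $q_h(u,z)=\mathbb P(u_{h-1}=u,z_h=z)$ of that MDP. Every weighted policy has its occupancy measure in $\mathcal K$. Every $q\in\mathcal K$ is realized by the checkpoint policy obtained by normalizing $q$ (Derman & Strauch, 1966).

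Let $\xi=\tilde x-x(\omega_i)$. For $J\in\mathcal I$ and a memory value $u$, define
$$m_{J,u}=\mathbb P(u_{t(J)}=u),\qquad v_{J,u}=\mathbb E\big[\xi_J\mathbf 1\{u_{t(J)}=u\}\big].$$
Since $\xi_{\{h\}}$ is a function of $u_h$, property (M2) makes both quantities *linear in $q$*. The linear maps are the same for all weighted policies.

Let $w(u)$ be the current weight stored in $u$. Let $\mathcal Q=\{Q\succeq0:Q_{ee}\le1\text{ for all }e\in\mathcal E\}$ and $\|v\|_Q^2=v^\top Qv$. With $0/0=0$, our objective is
$$F(q):=\max_{Q\in\mathcal Q}F_Q(q),\qquad F_Q(q):=\mathbb E_q[w_H]+\sum_{J\in\mathcal I}\sum_u\frac{\|v_{J,u}\|_Q^2}{w(u)\,m_{J,u}}.$$
The next two lemmas hold for arbitrary trajectories $\omega_1,\dots,\omega_N$.

**Lemma 2.** *A checkpoint policy with occupancy measure $q$ satisfies $\|\xi\|_\star\le C\sqrt{bk}\,F(q)$.*

**Lemma 3.** $\min_{q\in\mathcal K}F(q)\le Ck\,\mathsf R(\mathcal M,\widehat P)+1/N$.

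So a policy that remembers $k+1$ checkpoints competes with replay rules of unlimited memory, and a convex function certifies this for all rewards at once.

### 4.2 Known-Transition Setting

By semidefinite duality and Schur complements, minimizing $F$ is the program in Line 1.

> **Algorithm 1: RS-RP (Risk-Sensitive RePlay)**
>
> **Input:** demonstrations, transition model $p$, depth $k$.
>
> 1. To accuracy $1/N$, minimize $\mathbb E_q[w_H]+\sum_e\lambda_e$ over $q\in\mathcal K$, $\lambda\in\mathbb R^{\mathcal E}$ and matrices $X_{J,u}$, subject to
> $$\mathrm{diag}(\lambda)\succeq\sum_{J,u}X_{J,u},\qquad\begin{pmatrix}X_{J,u}&v_{J,u}\\ v_{J,u}^\top&w(u)m_{J,u}\end{pmatrix}\succeq0\quad\forall J,u.$$
> 2. Return the checkpoint policy $\widehat\pi$ obtained by normalizing $q$, with arbitrary choices where $q$ vanishes.

**Theorem 4.** *For every MDP and every expert, with probability at least $1-\delta$, Algorithm 1 returns a policy with*
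$$\mathrm{Err}(\widehat\pi)\le Ck^{3/2}H^{1/(2k)}\,(\mathsf R+\varepsilon_N).$$
*Its running time is polynomial in $N$, $H$, $(SA\ln(HN))^k$ and the bit size of $p$.*

A constant $k\ge1/(2\gamma)$ gives the factor $O(H^\gamma)$ in polynomial time. The choice $k=\lceil\log_2H\rceil$ gives $O(\log^{3/2}H)$ in quasi-polynomial time. The algorithm does not need to know $\mathsf R$.

### 4.3 No-Interaction Setting

When $p$ is unknown, the agent cannot rely on actions that the expert never takes. We therefore charge a rule for departing from the expert's occupancy measure:
$$\mathsf R^\circ:=\min_\kappa\Big\{\|\tilde x-x\|_\star+H\|\mathbb E\tilde x-\mathbb Ex\|_1\Big\},\qquad\omega\sim\mathbb P^{\pi^E}.$$

Let $\iota=\ln(8S^2AH/\delta)$. Let $n_e$ be the number of visits to $e\in\mathcal E$ in the data, and $\widehat p_e$ the empirical law of the next state. Set $\underline p_e(s')=(\widehat p_e(s')-c_e)_+$, where $c_e$ is a rational number between $\sqrt{\iota/(2n_e)}$ and $\sqrt{\iota/n_e}$. If $n_e=0$, set $\underline p_e=0$. The MDP $\underline{\mathcal M}$ uses $\underline p$ and sends the missing mass to a new absorbing state $\bot$.

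**Theorem 5.** *Run Algorithm 1 on $\underline{\mathcal M}$ and play its output in $\mathcal M$. With probability at least $1-\delta$,*
$$\mathrm{Err}(\widehat\pi)\le Ck^{3/2}H^{1/(2k)}\bigg(\mathsf R^\circ+H^2\sqrt{\frac{S^3A\ln(SAHN/\delta)}{N}}\bigg).$$

This learner uses neither the reward nor the dynamics, and it runs in polynomial time for fixed $k$.

## 5 Efficient Learners Cannot Beat Replay

The bound of Theorem 4 does not vanish as $N$ grows, whereas the error of the oracle-based algorithm of Lazzati & Metelli (2025) does. We show that this gap is unavoidable. Throughout, one-way functions are taken to be secure against polynomial-size circuits.

A *padding* of $\mathcal M$ adds idle stages before and after the original ones. During an idle stage the agent is in $s_0$, whatever it does.

**Theorem 6.** *Assume that one-way functions exist. Let $(\mathcal M_n,\pi_n)$ be any sequence of MDPs and experts, where $\mathcal M_n$ has description size $\mathrm{poly}(n)$, and let $\mathsf R_n$ be their replay errors. There are paddings $\mathcal M_n'$ of size $\mathrm{poly}(n)$ and random experts $\pi_n'$ such that:*

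*(i) $\pi'_n$ acts as $\pi_n$ in the original stages, and $(\mathcal M'_n,\pi'_n)$ has replay error $\mathsf R_n$;*

*(ii) on $(\mathcal M'_n,\pi'_n)$, every efficient learner has $\mathrm{Err}(\widehat\pi)\ge\mathsf R_n-1/n$, except with probability negligible in $n$.*

The expert writes a random identifier before the original stages. Afterwards it signs the identifier together with its trajectory. A learner that cannot forge signatures must reuse an identifier from the data. It is thereby committed to one demonstration *before* it sees its own transitions, which is exactly the replay problem.

Theorems 4 and 6 thus determine the error attainable in polynomial time on the paddings of any instance, up to the factor $O(H^\gamma)$. Some enlargement of the instance is necessary. If an MDP has only polynomially many trajectories, cloning on full histories is efficient and accurate whatever $\mathsf R$ is.

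## 6 Thresholds for Mixing and Recoverable Environments

An MDP has *mixing time* at most $\tau$ if, for every Markovian policy and every $h\le H-\tau$, the laws of $s_{h+\tau}$ started from any two states at stage $h$ are within total variation $1/2$.

It has *recovery time* at most $D\ge1$ if its optimal values satisfy $|V_h^*(s;r)-V_h^*(s';r)|\le D$ for all $r,h,s,s'$.

**Proposition 7.** *For every expert, $\mathsf R\le\mathsf R^\circ$, and:*

*(i) if the transitions are deterministic, then $\mathsf R^\circ=0$;*

*(ii) if the expert draws a policy $\pi$ from an arbitrary population in each episode, then $\mathsf R^\circ\le\max_r\big(2\,\mathbb E_\pi\mathrm{Var}(\eta^\pi_r)\big)^{1/2}$;*

*(iii) under mixing time $\tau$, $\mathsf R^\circ\le C\sqrt{\tau H\ln H}$;*

*(iv) under recovery time $D$, $\mathsf R\le3D^{1/3}H^{2/3}$.*

None of these bounds depends on $S$ or $A$. In each case the expert's return may spread over a range of order $H$. Part (ii) says that differences between demonstrators cost nothing, with no separation assumption and no bound on their number.

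The exponents in (iii) and (iv) cannot be improved by any efficient method.

**Theorem 8.** *Assume that one-way functions exist, and fix $\alpha\in[0,1)$ and $\gamma>0$. There are two families of MDPs with $S\le6$, $A=2$ and $H\to\infty$, with random polynomial-time experts, on which every efficient learner satisfies the following except with negligible probability:*

*(i) the first family has mixing time at most $H^\alpha$, and $\mathrm{Err}(\widehat\pi)\ge H^{(1+\alpha)/2-\gamma}$;*

*(ii) the second has recovery time at most $2H^\alpha$, and $\mathrm{Err}(\widehat\pi)\ge H^{(2+\alpha)/3-\gamma}$.*

Hence the optimal polynomial-time exponent is exactly $1/2$ for bounded mixing time and exactly $2/3$ for bounded recovery time. Letting $\alpha\to1$ shows that even error $H^{0.99}$ is out of reach in general MDPs. In particular, the oracle of Lazzati & Metelli (2025) has no efficient implementation.

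The rewards that witness Theorem 8 give the expert a *deterministic* return. After replacing $r$ by $1-r$ if necessary, the learner's expected shortfall below that sure return is at least half the stated bound.

## 7 Conclusion

With an unknown reward, data suffice to match an expert's return distributions to any accuracy, but efficient computation does not. The limit is the error of replaying a demonstration. One semidefinite program approaches this limit in every MDP.

**Limitations and future directions.** We do not know whether the factor $H^\gamma$ can be made constant. Theorem 6 requires padding, and its experts need not be efficient, although those of Theorem 8 are. The upper bound for recoverable MDPs uses the transition model. We have not optimized the statistical term of Theorem 5 or tested the algorithm empirically.

## A Additional Related Work

**Risk-sensitive IL.** Santara et al. (2018) and Lacotte et al. (2019) control the mean and one CVaR level with Markovian policies. The closest work is Lazzati & Metelli (2025), from which we take the robust objective and the question. Their use of occupancy measures on an augmented state space also underlies Section 4.1. Our augmentation does not involve a reward. Moulin et al. (2025) and Viano et al. (2026) imitate experts outside any given policy class, with guarantees on expected returns.

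**Computational barriers.** Mannor & Tsitsiklis (2011) prove hardness of mean-variance planning with a known reward. Rohatgi et al. (2025) prove computational–statistical tradeoffs for misspecified sequence models. Using signatures to force a generator to copy its training data is an idea of Dwork et al. (2009) and Ullman & Vadhan (2020). We add the ordering in time, which turns copying into a control problem, and the minimax argument that yields exactly $\mathsf R$.

**Techniques.** The decomposition over scales in Lemma 2 follows Maxwell & Woodroofe (2000) and Peligrad & Utev (2005). Here it becomes a convex objective for policy search. The algorithmic use of Grothendieck's inequality follows Alon & Naor (2006), and the absorbing state of Section 4.3 follows Kidambi et al. (2020). Recovery time is a reward-uniform relative of the recoverability condition of Ross et al. (2011).

## B Proofs for Section 3

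**Proof of Lemma 1.** (i) Replay each $\omega_i$ once, independently, and put $v_i=\tilde x_i-x(\omega_i)$. Let $\sigma_i$ be independent uniform signs. The expected excess cost is at most
$$\mathbb E\max_r\Big(\frac1N\sum_i|\langle r,v_i\rangle|-\mathbb E|\langle r,v_1\rangle|\Big)\overset{(1)}\le\frac2N\,\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|_1\overset{(2)}\le2\sqrt{\frac{SAH\cdot2H}N}.$$
The first expression comes from Jensen's inequality. Step (1) is symmetrization followed by contraction. Step (2) is Cauchy–Schwarz with $\|v_i\|_2^2\le2H$. One demonstration changes the empirical cost by at most $H/N$, so McDiarmid's inequality gives (i) with probability $1-\delta/2$.

(ii) Let $\widehat\eta_r$ be the law of $\langle r,x(\omega_i)\rangle$ for uniform $i$. The pair $(\tilde x,x(\omega_i))$ couples $\eta_r^\pi$ with $\widehat\eta_r$, so
$$\mathrm{Err}(\pi)\le\|\tilde x-x(\omega_i)\|_\star+Z,\qquad Z:=\max_r\mathcal W(\widehat\eta_r,\eta_r^{\pi^E}).$$
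Theorem 1.2 of Boedihardjo (2024), applied in the space $\ell_1^{\mathcal E}$, states that for independent standard Gaussians $g_i$,
$$\mathbb EZ\le\frac CN\mathbb E\Big\|\sum_ig_ix(\omega_i)\Big\|_1+\frac{C\sqrt{\ln N}}N\,\mathbb E\max_{\|r\|_\infty\le1}\Big(\sum_i\langle r,x(\omega_i)\rangle^2\Big)^{1/2}.$$
The right side is at most $CH\sqrt{SA/N}+CH\sqrt{(\ln N)/N}$. McDiarmid's inequality applies to $Z$ with the same increments $H/N$. ∎

## C Proofs for Section 4

We use four classical inequalities.

- **Davis (1970).** Martingale differences satisfy $\mathbb E|\sum_lZ_l|\le C\,\mathbb E(\sum_lZ_l^2)^{1/2}$.
- **Lépingle (1978).** If $(Z_l)$ is adapted to $(\mathcal G_l)$, then $\mathbb E(\sum_l\mathbb E[Z_l|\mathcal G_{l-1}]^2)^{1/2}\le2\,\mathbb E(\sum_lZ_l^2)^{1/2}$.
- **Khintchine–Kahane** (Latała & Oleszkiewicz, 1994). Vectors in a Hilbert space satisfy $(\sum_l\|v_l\|^2)^{1/2}\le\sqrt2\,\mathbb E_\sigma\|\sum_l\sigma_lv_l\|$.
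- **Grothendieck** (see Alon & Naor, 2006). For a real matrix $B$ and vectors $f_l,g_e$ in a Hilbert unit ball, $\sum_{l,e}B_{le}\langle f_l,g_e\rangle\le2\max_{c_l,r_e\in\{\pm1\}}\sum_{l,e}B_{le}c_lr_e$.

Let $v$ take the value $v^l$ with probability $P_l$, and let $Q\in\mathcal Q$ be the Gram matrix of vectors $g_e$. Apply the last inequality with $B_{le}=P_lv^l_e$ and with $f_l$ the direction of $\sum_ev_e^lg_e$. This gives
$$\mathbb E\|v\|_Q\le2\max_{\|r\|_\infty\le1}\mathbb E|\langle r,v\rangle|.\tag{G}$$

### C.1 Checkpoint Policies

Let $\mathcal F_h$ be generated by $(i,z_1,\dots,z_h)$, and put $y_J=\mathbb E[\xi_J|\mathcal F_{t(J)}]$.

**Proof of Lemma 2.** Fix a reward $r$ and define
$$Y_J=\langle r,y_J\rangle,\qquad\Theta_j=\sum_{J\in\mathcal I_j}Y_J,\qquad\Psi_j=\Big(\sum_{J\in\mathcal I_j}Y_J^2\Big)^{1/2}.$$
Then $\Theta_0=\langle r,\xi\rangle$ and $|\Theta_k|=\Psi_k$.

For $j\ge1$ and $I\in\mathcal I_j$, let $U_I$ be the sum of $Y_J$ over the at most $b$ intervals $J\in\mathcal I_{j-1}$ contained in $I$. The variable $U_I$ is determined by the end of $I$, and $\mathbb E[U_I|\mathcal F_{t(I)}]=Y_I$. Hence
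$$\Theta_{j-1}-\Theta_j=\sum_{I\in\mathcal I_j}(U_I-Y_I)$$
is a sum of martingale differences. By Cauchy–Schwarz, $(\sum_I(U_I-Y_I)^2)^{1/2}\le\sqrt b\,\Psi_{j-1}+\Psi_j$. Therefore
$$\begin{aligned}\mathbb E|\langle r,\xi\rangle|&\overset{(1)}\le C\sqrt b\sum_{j=0}^k\mathbb E\Psi_j\overset{(2)}\le C\sqrt{bk}\;\mathbb E\Big(\sum_{J\in\mathcal I}Y_J^2\Big)^{1/2}\\&\overset{(3)}\le C\sqrt{bk}\;\mathbb E\Big[w_H+\sum_{J\in\mathcal I}\frac{Y_J^2}{w_{t(J)}}\Big]\overset{(4)}=C\sqrt{bk}\,F_{rr^\top}(q).\end{aligned}$$
Step (1) telescopes and applies Davis's inequality. Step (2) is Cauchy–Schwarz. Step (3) uses $\sqrt c\le w_H+c/w_H$ and $w_{t(J)}\le w_H$.

For (4), note that under a checkpoint policy $(u_h)$ is a Markov chain with respect to $(\mathcal F_h)$. Thus $y_J=v_{J,u}/m_{J,u}$ on the event $u_{t(J)}=u$. Since $rr^\top\in\mathcal Q$, the lemma follows. ∎

**Proof of Lemma 3.** The function $F_Q(q)$ is affine in $Q$ and convex in $q$. It is continuous on $\mathcal K$ because $\|v_{J,u}\|_1\le2Hm_{J,u}$. By the minimax theorem, it suffices to bound $\min_qF_Q(q)$ for each fixed $Q\in\mathcal Q$.

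Draw $i$ uniformly and play an optimal replay rule for $\widehat P$. Define $y_J$ by conditioning on $i$ and on the states and actions through stage $t(J)$. Put
$$\Sigma_h=\Big(\sum_{J\in\mathcal I:\,t(J)\le h}\|y_J\|_Q^2\Big)^{1/2},\qquad\Sigma_0=0.$$
Since $\|y_J\|_Q\le\|y_J\|_1\le2|J|$, we have $\Sigma_H\le2H\sqrt{k+1}\le2H^2$.

Let $w_h$ be the smallest allowed weight that is at least $\Sigma_h$. These weights are nondecreasing functions of the history. They therefore define a weighted policy without changing the filtration. Let $q\in\mathcal K$ be its occupancy measure. Then
$$F_Q(q)\overset{(1)}\le\mathbb E\Big[w_H+\sum_J\frac{\|y_J\|_Q^2}{w_{t(J)}}\Big]\overset{(2)}\le\frac1N+\mathbb E\Big[2\Sigma_H+\sum_h\frac{\Sigma_h^2-\Sigma_{h-1}^2}{\Sigma_h}\Big]\overset{(3)}\le\frac1N+4\,\mathbb E\Sigma_H.$$
Step (1) is Jensen's inequality, as $v_{J,u}/m_{J,u}=\mathbb E[y_J|u_{t(J)}=u]$. Step (2) uses $\Sigma_h\le w_h\le2\Sigma_h+1/N$. Step (3) bounds the $h$-th summand by $2(\Sigma_h-\Sigma_{h-1})$.

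It remains to bound $\mathbb E\Sigma_H$. For each level $j$,
$$\begin{aligned}\mathbb E\Big(\sum_{J\in\mathcal I_j}\|y_J\|_Q^2\Big)^{1/2}&\overset{(4)}\le2\,\mathbb E\Big(\sum_{J\in\mathcal I_j}\|\xi_J\|_Q^2\Big)^{1/2}\overset{(5)}\le2\sqrt2\,\mathbb E_\sigma\mathbb E\Big\|\sum_{J\in\mathcal I_j}\sigma_J\xi_J\Big\|_Q\\&\overset{(6)}\le4\sqrt2\max_{\|r\|_\infty\le1}\mathbb E|\langle r,\xi\rangle|\overset{(7)}\le8\sqrt2\,\mathsf R(\mathcal M,\widehat P).\end{aligned}$$
Step (4) uses $\|y_J\|_Q\le\mathbb E[\|\xi_J\|_Q\,|\,\mathcal F_{t(J)}]$ and Lépingle's inequality, which applies because $\xi_J$ is known when the next interval starts. Step (5) is Khintchine–Kahane. Step (6) is (G), where the signs are absorbed into $r$ because the intervals are disjoint. Step (7) splits $r$ into its positive and negative parts.

Summing over the $k+1$ levels bounds $\mathbb E\Sigma_H$ and proves the lemma. ∎

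### C.2 Proof of Theorem 4

By Lemmas 2 and 3 and $b\le2H^{1/k}$, the output satisfies
$$\|\xi\|_\star\le Ck^{3/2}H^{1/(2k)}\big(\mathsf R(\mathcal M,\widehat P)+1/N\big).\tag{A}$$
Lemma 1(i), applied to an optimal rule for $\mathbb P^{\pi^E}$, gives $\mathsf R(\mathcal M,\widehat P)\le\mathsf R+C\varepsilon_N$. Lemma 1(ii) then gives the error bound.

The polytope $\mathcal K$ is given by at most $NH(CSA\ln(HN))^{k+2}$ variables and rational constraints. The convex function $F$ can be evaluated to any accuracy by a semidefinite program over $\mathcal Q$. Since $\|v_{J,u}\|_1\le2Hm_{J,u}$ and $w(u)\ge1/N$, its Lipschitz constant on $\mathcal K$ is polynomial in this size. A $1/N$-minimizer can therefore be found in the stated time (Grötschel et al., 1988). ∎

### C.3 Proof of Theorem 5

**The estimated model.** Write $d=d^{\pi^E}$, and let $\beta_e$ be the mass sent from $e$ to $\bot$. Given the first $h$ state-action pairs of all demonstrations, their next states are independent. By Hoeffding's inequality, with probability $1-\delta/4$,
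$$\underline p\le p\quad\text{and}\quad\beta_e\le2S\sqrt{\iota/n_e}\quad\text{for all }e.$$
By Chernoff's bound, with probability $1-\delta/8$, we have $n_e\ge Nd_e/2$ whenever $Nd_e\ge8\iota$. On these events,
$$\beta_e\le\bar\beta_e:=\min\Big\{1,3S\sqrt{\iota/(Nd_e)}\Big\},\qquad\langle d,\bar\beta\rangle\le3H\sqrt{S^3A\iota/N}.$$

**A coupling.** Run any policy in $\mathcal M$. At each transition from $e$ to $s'$, send a copy of the run to $\bot$ with probability $1-\underline p_e(s')/p_e(s')$. The copy is a run in $\underline{\mathcal M}$, and the two agree until absorption.

Let $t_\bot$ be the number of stages spent in $\bot$. Under any reward the two returns differ by at most $t_\bot$, so the two replay costs differ by at most $\mathbb Et_\bot$. The reward that pays only in $\bot$ shows that $\mathbb Et_\bot$ is at most the cost in $\underline{\mathcal M}$. Hence the cost of $\widehat\pi$ in $\mathcal M$ is at most twice its cost in $\underline{\mathcal M}$.

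**The comparator.** Let $\kappa$ attain $\mathsf R^\circ$. When it replays the dataset, with probability $1-\delta/8$,
$$\mathbb Et_\bot\overset{(1)}\le\frac HN\sum_i\langle d^{\kappa(\omega_i)},\bar\beta\rangle\overset{(2)}\le H\big\|\mathbb E_{\omega\sim\mathbb P^{\pi^E}}d^{\kappa(\omega)}-d\big\|_1+4H^2\sqrt{S^3A\iota/N}.$$
Step (1) is a union bound over stages. Step (2) is Hoeffding's inequality, as $\bar\beta$ is deterministic and the summands lie in $[0,H]$.

Lemma 1(i), with failure probability $\delta/2$, now yields
$$\mathsf R(\underline{\mathcal M},\widehat P)\le\mathsf R^\circ+C\varepsilon_N+4H^2\sqrt{S^3A\iota/N}.$$
Apply (A) in $\underline{\mathcal M}$, transfer the cost to $\mathcal M$, and conclude with Lemma 1(ii). ∎

## D Proofs for Section 5

### D.1 Encoding Signatures

One-way functions imply a stateless signature scheme that is existentially unforgeable under chosen-message attack (Rompel, 1990). That is, given the verification key and a signing oracle, a polynomial-size circuit produces a valid signature on an unqueried message only with probability negligible in the security parameter $n$.

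Fix a polynomial message length and a verification key. The standard reduction from circuit satisfiability to one-in-three satisfiability (Schaefer, 1978) gives a system $\Phi$ with the following properties:

- Its Boolean variables are the message bits, the signature bits and auxiliary bits.
- Each equation requires exactly one of at most three literals, on distinct variables, to be true.
- Every solution contains a validly signed message, and every validly signed message extends to a solution in polynomial time.

After adding dummy variables, $\Phi$ has exactly $K$ variables and at most $K$ equations, where $K=\mathrm{poly}(n)$ does not depend on the key.

A variable is written in a *cell* of $L$ consecutive stages by repeating its value as an action. One fixed action is read as $0$ and all others as $1$.

### D.2 Proof of Theorem 6

We drop the index $n$ from the instance, and $H$ denotes the original horizon.

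**A difficulty score.** Trajectory laws of policies form a compact convex set, and the maximum defining $\|\cdot\|_\star$ is attained at a $0/1$ reward. By the minimax theorem, there is a distribution $\mu$ on such rewards with
$$\mathsf R=\mathbb E_{\omega\sim\mathbb P^\pi}\,\phi(\omega),\qquad\phi(\omega):=\min_{\tilde\pi}\mathbb E_{r\sim\mu}\mathbb E^{\tilde\pi}\big|\langle r,\tilde x-x(\omega)\rangle\big|\in[0,H].$$
The *payload* of $\omega$ consists of $x(\omega)$ and the integer $U(\omega)=\lfloor4n\phi(\omega)\rfloor$, written in unary with $4nH$ bits. Including $U$ will stop the learner from selecting only demonstrations that are easy to replay.

**The instance.** A message is an identifier $\theta\in\{0,1\}^n$ followed by a payload. Take $L=40nK^2H$. The padding places the $n$ cells of $\theta$ before the original stages and the remaining cells after them.

The random expert is specified by a key pair. In each episode it writes a fresh uniform $\theta$ and then plays $\pi$ independently, obtaining $\omega$. It signs $\theta$ with the payload of $\omega$, and writes the rest of the resulting solution of $\Phi$.

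Idle actions can be copied exactly, so padding does not increase the replay error. Conversely, a rule for the padded instance yields a rule for the original one of no greater cost: sample the idle part of the demonstration given $\omega$, and simulate the idle stages internally. This proves (i).

**Forgeries are rare.** Fix the keys, the data and the learner's output. In one episode of $\widehat\pi$, let $Y_j$ be the fraction of ones in cell $j$, and let $\bar Y_j$ be the nearest bit. Let $\zeta$ be the probability that $\bar Y$ solves $\Phi$ with a message absent from the data.

A forger can build the dataset with its signing oracle, run the learner, and simulate one episode up to negligible error. The trajectories $\omega_i$ of $\pi$ and their payloads are independent of the keys. By averaging, they can be fixed as advice, so neither $\pi$ nor $\phi$ has to be computed. Hence $\mathbb E\zeta$ is negligible, and $\zeta\le1/(8nK)$ except with negligible probability.

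Assume this bound. Assume also that $\mathrm{Err}:=\mathrm{Err}(\widehat\pi)\le H$, since otherwise (ii) is immediate.

**The learner copies a payload.** Reward the ones in cell $j$. The expert's return lies in $\{0,L\}$, so
$$\mathbb E|Y_j-\bar Y_j|\le H/L.$$
For an equation of $\Phi$, reward the actions that make its literals true. The expert's return is exactly $L$. If $\bar Y$ violates the equation, the learner's return $G$ satisfies
$$1\le|G/L-1|+\sum_j|Y_j-\bar Y_j|,$$
where the sum is over the at most three cells of the equation. Each equation is thus violated with probability at most $4H/L$.

The identifiers in the data are distinct except with negligible probability. Let $I$ be the index of the one that equals the learner's rounded identifier, and let $I=1$ if there is none. Unless an equation fails or a forgery occurs, the rounded payload is that of $\omega_I$.

Let $\Delta$ be the expected $\ell_1$ distance between the payload coordinates of $Y$ and the payload of $\omega_I$. Then
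$$\Delta\le K\Big(\frac HL+\frac{4KH}L+\zeta\Big)\le\frac1{4n}.$$

**The copied demonstration has typical difficulty.** Reward the ones in the cells of $U$. The expected returns of learner and expert differ by at most $H$. Therefore
$$4n\,\mathbb E\phi(\omega_I)\ge\mathbb EU(\omega_I)\ge\mathbb E_{\omega\sim\mathbb P^\pi}U(\omega)-\frac HL-\Delta\ge4n\mathsf R-2.$$

**The learner must replay it.** Take a reward $r$ on the original stages. Extend it by paying $r_e/L$ for each zero in the cell of the payload bit $x_e$. The expert's return is the constant $\|r\|_1$.

Let $\tilde x$ describe the learner's original stages. Its return is $\|r\|_1+\langle r,\tilde x\rangle-\sum_er_eY_e$, so
$$\mathbb E\big|\langle r,\tilde x-x(\omega_I)\rangle\big|\le\mathrm{Err}+\Delta.$$
Given the initial idle stages, $I$ is fixed and the learner plays some policy of $\mathcal M$. Averaging over $r\sim\mu$ and using the definition of $\phi$ gives
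$$\mathrm{Err}\ge\mathbb E\phi(\omega_I)-\Delta\ge\mathsf R-\frac1{2n}-\frac1{4n}.\qquad∎$$

## E Proofs for Section 6

### E.1 Proof of Proposition 7

The inequality $\mathsf R\le\mathsf R^\circ$ holds by definition.

**(i)** Copy the actions of the demonstration.

**(ii)** Draw a policy from the posterior of the population given $\omega$, and play it. Given that policy, $\omega$ and $\tilde\omega$ are independent and identically distributed. So $\mathbb E\tilde x=\mathbb Ex$, and Cauchy–Schwarz gives the bound.

For the remaining parts, split $[H]$ into consecutive blocks $B_1,B_2,\dots$ of length $\ell$, the last possibly shorter. A *flow* on a block is the occupancy measure there of some policy, started from some *entry law*. Its *exit law* is the resulting law of the first state of the next block. Flows are exactly the nonnegative solutions of the usual linear conservation equations with unit mass per stage. Normalizing a flow gives a Markovian policy that realizes it.

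Let $\mathcal G_t$ be generated by the demonstration through the first state of $B_t$, with $\mathcal G_0$ trivial. Then $f_t:=\mathbb E[x_{B_t}|\mathcal G_t]$ is a flow on $B_t$.

**(iii)** Take $\ell=\tau\lceil3\log_2H\rceil$.

*Splicing two flows.* Let $f,f'$ be flows on a block, with Markovian policies $\pi,\pi'$. At the first stage, let $\varrho$ be the entry law of $f$ minus that of $f'$. Define recursively
$$g_h(s,a)=\varrho_h^+(s)\pi_h(a|s),\qquad g'_h(s,a)=\varrho_h^-(s)\pi'_h(a|s),$$
$$\varrho_{h+1}=\sum_{s,a}(g_h-g'_h)(s,a)\,p_h(\cdot|s,a).$$
By induction $g\le f$ and $g'\le f'$. Thus $f'\triangleright f:=f-g+g'$ is a flow with the entry law of $f'$. Exchanging $f$ and $f'$ exchanges $g$ and $g'$, so
$$f'\triangleright f+f\triangleright f'=f+f'.\tag{S}$$
The signed measure $\varrho$ has total mass zero. It evolves under one Markovian policy, which uses $\pi$ where $\varrho>0$ and $\pi'$ elsewhere. By mixing, on every block but the last, the exit laws of $f'\triangleright f$ and $f$ are within total variation $H^{-3}$.

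*The rule.* Let $f_t'$ have the conditional law of $f_t$ given $\mathcal G_{t-1}$, conditionally independently of $\omega$. Put
$$\bar f_t=\mathbb E[f'_t\triangleright f_t\,|\,\omega],\qquad\bar f=\sum_t\bar f_t.$$
The flow $\bar f_t$ is $\mathcal G_t$-measurable. For $t\ge2$, its entry law is the law of the first state of $B_t$ given $\mathcal G_{t-1}$. This is the exit law of $f_{t-1}$, so it is within $H^{-3}$ of the exit law of $\bar f_{t-1}$.

Let $\kappa(\omega)$ be the Markovian policy that normalizes $\bar f$. Adding the mismatches at fewer than $H$ boundaries gives $\|d^{\kappa(\omega)}-\bar f\|_1\le2/H$.

*Its cost.* The flows $f_t$ and $f'_t$ are exchangeable given $\mathcal G_{t-1}$. By (S),
$$\mathbb E[\bar f_t|\mathcal G_{t-1}]=\mathbb E[x_{B_t}|\mathcal G_{t-1}].$$
In particular $\mathbb E\bar f=\mathbb Ex$, and so $H\|\mathbb E\tilde x-\mathbb Ex\|_1\le2$.

The variable $\langle r,x_{B_t}-\bar f_t\rangle$ is bounded by $|B_t|$, is determined by the end of $B_t$, and is centered given $\mathcal G_{t-1}$. The even terms and the odd terms each form martingale differences. Hence $\|x-\bar f\|_\star\le\sqrt{2\ell H}$.

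Under any Markovian policy, the rewards at stages $h<h'$ have covariance at most $2^{-\lfloor(h'-h-1)/\tau\rfloor}$. The return therefore has variance at most $5\tau H$, and $\|\tilde x-d^{\kappa(\omega)}\|_\star\le\sqrt{5\tau H}$. Altogether,
$$\mathsf R^\circ\le\sqrt{2\ell H}+\sqrt{5\tau H}+3.$$

**(iv)** Suppose the replaying agent enters $B_t$ at stage $h$ in state $\tilde s$, while the demonstration enters it in $s$. For every reward $r$ supported on $B_t$,
$$\langle r,f_t\rangle\le V_h^*(s;r)\le V_h^*(\tilde s;r)+D.$$
By the minimax theorem, a single flow $g_t$ from $\tilde s$ satisfies $\langle r,f_t-g_t\rangle\le D$ for all such $r$. The two flows have equal mass, so replacing $r$ by $1-r$ on $B_t$ gives $|\langle r,f_t-g_t\rangle|\le D$.

The agent plays $g_t$ on $B_t$, with $g_1=f_1$. We have
$$\tilde x-x=\sum_t(\tilde x_{B_t}-g_t)+\sum_t(g_t-f_t)+\sum_t(f_t-x_{B_t}).$$
Pair this with a reward. The first sum is a martingale given $\omega$, and the third is a martingale along the demonstration. Each has second moment at most $\ell H/4$. The middle sum has absolute value at most $DH/\ell$. Thus $\mathsf R\le\sqrt{\ell H}+DH/\ell$, and $\ell=\lceil D^{2/3}H^{1/3}\rceil$ gives the claim. ∎

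### E.2 Proof of Theorem 8

We first treat $\alpha=0$, with $\mathcal S=\mathcal A=\{0,1\}$.

**The instance.** Use the system $\Phi$ of Appendix D.1 for messages $(\theta,c)\in\{0,1\}^n\times\{0,1\}$. An episode has $T$ rounds. Each round has one cell of length $L$ per variable, so $H=TKL$. The cells of $\theta$ come first, followed by the cell of $c$.

Inside a cell, $s_{h+1}=a_h$. Every cell except the very first begins in a fresh uniform state. The transitions do not depend on the current state, so the recovery time is $1$. If $L=1$, the mixing time is also $1$.

In each round the expert draws a fresh $\theta$ and takes $c$ to be the first state of the cell of $c$. It signs $(\theta,c)$ and writes the resulting solution of $\Phi$.

Fix the keys, the data and the learner's output. Consider the rewards under which the expert's return is constant, and let $\epsilon$ be the largest Wasserstein error among them. Then $\epsilon\le\mathrm{Err}(\widehat\pi)$. We show that, except with negligible probability,
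$$\epsilon\ge\frac{\min\{T,L\sqrt T\}}{8K}.\tag{L}$$
We may assume $\epsilon\le T/8$.

**Many rounds violate an equation.** A *slip* is a stage with $a_h\ne s_h$ that either is not the first of its cell or is the first of a cell of $c$. The number of slips is a return, and it is zero for the expert. So the learner makes at most $\epsilon$ slips in expectation.

A round without slips has constant cells. It therefore defines an assignment, in which $c$ equals the fresh state. Call such a round *bad* if its assignment violates $\Phi$. Any other round without slips either contains a forgery or repeats a message from the data.

Except with negligible probability, the $NT$ identifiers in the data are distinct and each round contains a forgery with probability at most $1/8$, by unforgeability. An identifier then matches at most one value of $c$, and the fresh state is drawn after the identifier is written. So a round is slip-free and repeats a message with probability at most $1/2$. The expected number of bad rounds is at least
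$$T-T/2-T/8-\epsilon\ge T/4.$$

**A reward detects them.** For each round $t$, independently choose a uniform equation and a uniform sign $\sigma_t$. In the cells of that equation, reward the actions that make the literal true if $\sigma_t=1$, and those that make it false otherwise.

Let $Z_t$ be the number of stages in these cells whose action makes the literal true, minus $L$. The return is a constant plus $\sum_t\sigma_tZ_t$, and every $Z_t$ vanishes for the expert. In a bad round, $|Z_t|\ge L$ with probability at least $1/K$ over the choice of equation. Thus
$$\epsilon\ge\mathbb E\Big|\sum_t\sigma_tZ_t\Big|\overset{(1)}\ge\frac{\mathbb E\sum_t|Z_t|}{\sqrt{2T}}\ge\frac{L\sqrt T}{4\sqrt2\,K},$$
where (1) combines Khintchine's inequality with Cauchy–Schwarz. This proves (L).

**Parameters.** Take $T=K^{2j}$ for a large constant integer $j$. Then $H=\mathrm{poly}(n)$ and $K\le H^{1/(2j)}$.

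- With $L=1$, (L) gives $\epsilon\ge H^{1/2}/(8K^{3/2})$.
- With $L=\sqrt T$, (L) gives $\epsilon\ge H^{2/3}/(8K^{5/3})$.

This proves both claims for $\alpha=0$.

**General $\alpha$.** Call the horizon above $H_0$. Stretch each stage into $\ell=\lfloor H_0^{\alpha/(1-\alpha)}\rfloor$ stages. The action $a$ taken in $s$ at the first of them is stored in a state $(s,a)$, later actions are ignored, and the original transition occurs at the end. At each stage, states that cannot occur copy the transitions of one that can.

The new MDP has six states and horizon $H=\ell H_0$, with $H^\alpha/2\le\ell\le H^\alpha$. In the first family the state is resampled uniformly every $\ell$ stages, so the mixing time is at most $\ell$. In the second, an agent can merge with any other run within $2\ell$ stages by taking the same next effective action. So the recovery time is at most $2\ell$.

Paying the original reward at all $\ell$ stages multiplies returns by $\ell$. An efficient learner with error $\epsilon$ in the stretched MDP therefore yields one with error at most $\epsilon/\ell$ in the original. The two lower bounds become
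$$\ell H_0^{1/2-\gamma}\ge\ell^{1/2}H^{1/2-\gamma}\qquad\text{and}\qquad\ell H_0^{2/3-\gamma}\ge\ell^{1/3}H^{2/3-\gamma}.$$
Running the argument with $\gamma/2$ absorbs the constant factors. ∎
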